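# Vocabulary Scaling in Tokenized Models: An Analysis of Delimiters and Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A tokenizer can take over part of the work of a language model. On a Markov source, a vocabulary of $d$ tokens lets even a unigram model come within $O(1/\log d)$ of the entropy rate. This guarantee asks for a vocabulary that is exponential in the inverse target error. Is such a vocabulary necessary?

We show that it is not, and we determine the optimal rate up to logarithmic factors. First, we study greedy tokenizers. With $d$ tokens of mean length $\alpha$, the best excess loss is essentially $\alpha^{-1}(de^{-h\alpha})^{-\gamma}$, where $h$ is the entropy rate and $\gamma$ is an explicit exponent of the source. Short tokens therefore give the power law $d^{-\gamma}$, whereas LZW and every compression-optimal greedy tokenizer have excess loss of order $1/\log d$. Second, we allow arbitrary encoders, including BPE, WordPiece and Viterbi segmentation. For almost every Markov source on at least three letters, none of them improves the exponent. Moreover, any encoder that substantially beats $1/\log d$ must put nearly all its boundaries at one fixed marker. Together, these results give the vocabulary scaling law of unigram models on Markov data.

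## 1 Introduction

Vocabulary size is one of the first choices in building a language model, and its effect on the loss is usually found by experiment (Tao et al., 2024). Rajaraman, Jiao and Ramchandran (2024) gave a setting in which it can be analyzed. Transformers trained on Markov data may settle on a unigram predictor (Makkuva et al., 2024), and tokenization makes even this predictor nearly optimal. If all transition probabilities are at least $\delta$, they show that an LZW vocabulary of size $d$ achieves loss at most

$$
\frac{h}{1-\varepsilon},\qquad \varepsilon=\frac{\log(1/\delta)}{0.99\log d}.
$$

Under this bound, halving the excess loss requires squaring the vocabulary. There is no matching lower bound. The slow rate could come from the analysis, from LZW, or from tokenization itself. We ask:

<p align="center"><b>What is the smallest loss that a vocabulary of size <i>d</i> allows a unigram model to reach?</b></p>

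The slow rate comes from LZW. Longer tokens make boundaries rare, but each boundary still costs a constant. A good tokenizer instead places boundaries where they cost nothing. Our contributions are:

- We determine the tradeoff between vocabulary size, token length and loss for greedy tokenizers (Theorem 3.1). Excess loss $\varepsilon$ is reachable with $\varepsilon^{-1/\gamma+o(1)}$ tokens. LZW needs $e^{\Theta(1/\varepsilon)}$ tokens (Corollary 3.2).
- We prove that, on generic sources, small loss forces token boundaries to concentrate on a single marker, whatever the encoder (Theorem 4.1).
- We prove that the exponent $\gamma$ is optimal over all vocabularies and all encoders on these sources (Theorem 4.2).

### 1.1 Related Work

Tokenizers are often judged by how much they shorten text. Gallé (2019) and Goldman et al. (2024) find that compression correlates with model quality. Schmidt et al. (2024) find that minimizing the token count need not help, and that pre-tokenization matters. Our results exhibit a provable conflict between compression and loss.

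The closest work is Rajaraman et al. (2024), whose loss and positivity assumption we adopt. To our knowledge, their $O(1/\log d)$ is the best previous rate, and no lower bound over all tokenizers of size $d$ was known. Fesharaki, Rami and Tchamkerten (2026) bound the loss of predictors that see at least one earlier token. We use their formula for the next-token law of a greedy parser, and their cancellation of stopping probabilities, in Lemma A.3.

Several ingredients are classical. Returns to a fixed state split a Markov chain into independent pieces. The probabilities of these pieces follow a Zipf law (Mandelbrot, 1955; Miller, 1957), whose exponent is given by a spectral equation (Bochkarev and Lerner, 2014). Probability-threshold trees are due to Tunstall (1967); see Savari and Gallager (1997) for sources with memory. Work on variable-to-variable codes measures redundancy against mean phrase length rather than vocabulary size (Bugeaud et al., 2008). Our main contribution is the converses, which show that the Zipf exponent limits every tokenizer.

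## 2 Background

Throughout, $\{Y_i\}$ is a stationary Markov source of order $k\ge1$ on an alphabet $\mathcal A$ of size $m\ge2$. A *context* is a word $c\in\mathcal A^k$, and we assume $P(a\mid c)\ge\delta>0$ for all $a,c$. The entropy rate is $h>0$.

We write $P(v)$ for the stationary probability of a word $v$, and $P(v\mid u)$ for its probability after a word $u$. Only the first $k$ factors of $P(v\mid c)$ depend on $c$. Hence

$$
\delta^k\le \frac{P(v\mid u)}{P(v)}\le\delta^{-k},\qquad \delta^{|v|}\le P(v\mid u)\le(1-\delta)^{|v|}. \tag{1}
$$

### 2.1 Tokenizers and Unigram Loss

A *tokenizer* consists of a finite vocabulary $\mathcal Z\supseteq\mathcal A$ of nonempty words and an encoder. The encoder is any rule, possibly randomized, that splits each string into words of $\mathcal Z$. A unigram model is a distribution $Q$ on $\mathcal Z$. The *excess loss* of the tokenizer is

$$
\Delta:=\inf_Q\ \liminf_{n\to\infty}\frac1n\,\mathbb E\sum_{t\in\mathrm{enc}(Y_1^n)}\log\frac1{Q(t)}\;-\;h .
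$$

Rajaraman et al. also charge for the number of tokens. This costs $O(\log n)$ and does not affect the limit. Let $\Delta^*(d)$ be the infimum of $\Delta$ over tokenizers with $|\mathcal Z|\le d$.

We call a tokenizer *greedy* if $\mathcal Z$ is closed under nonempty prefixes and the encoder repeatedly emits the longest matching token. LZW is of this form. A greedy tokenizer has a well-defined long-run mean token length $\alpha$, and $h\alpha\le\log|\mathcal Z|$ (Lemma A.3).

**Notation.** Logarithms are natural. The letter $C$, and the constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the source and may change between occurrences. A *complete code* is a finite set of words containing exactly one prefix of every infinite sequence.

## 3 Can a Small Vocabulary Make a Unigram Model Near-Optimal?

A unigram model forgets the past at every boundary. This costs nothing if the future has the same law at all boundaries. We first describe the places where that happens.

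For a context $c$ and a nonempty $S\subseteq\mathcal A$, let $\mu_{c,S}$ be the law of $Y_1^\infty$ given $Y_{1-k}^0=c$ and $Y_1\in S$. The set $S$ appears because a greedy parser ends a token only after seeing the next letter.

> **Definition 3.1 (Delimiter).** A *delimiter* is a nonempty set $D=K\times S\subseteq\mathcal A^k\times\mathcal A$ such that $\mu_{c,S}$ is the same for all $c\in K$. A step $(c,a)$, meaning letter $a$ read in context $c$, is *free* if it is not in $D$. A word is *free from $c$* if reading it after $c$ uses only free steps.

Every word $w\in\mathcal A^k$ gives two delimiters: the steps that leave context $w$, and the steps that enter it. We call $w$ a *marker*.

Let $A_D(s)$ be the transition matrix on contexts, with the steps in $D$ set to zero and each other step given weight $P(a\mid c)^s$. With $\rho$ denoting spectral radius, define

$$
s_D:=\min\{s\ge0:\rho(A_D(s))\le1\},\qquad s_*:=\min_D s_D,\qquad \gamma:=\frac1{s_*}-1 .
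$$

Deleting a step from an irreducible stochastic matrix makes its spectral radius less than one. Thus $s_D<1$ and $\gamma\in(0,\infty]$.

**Example.** Take a first-order source on $\{0,1,2\}$ whose transition probabilities are close to $1/3$. Cutting after every $0$ gives independent tokens. Storing those of length at most $n$ takes $d\approx2^n$ entries. A token overflows this vocabulary with probability about $(2/3)^n\approx d^{-0.585}$, and only overflows create excess loss.

Tokenizers are also expected to shorten the text. Let $\Delta_{\rm gr}(d,\alpha)$ be the least excess loss of a greedy tokenizer with at most $d$ tokens and mean token length at least $\alpha$. Reaching this length takes about $e^{h\alpha}$ tokens, so

$$
M:=d\,e^{-h\alpha}
$$

is the factor by which the vocabulary exceeds the needs of compression.

> **Theorem 3.1 (Vocabulary, compression and loss).** Suppose $\gamma<\infty$. For $\alpha\ge1$,
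> $$
> \frac{M^{-\gamma}}{\alpha}\;\lesssim\;\Delta_{\rm gr}(d,\alpha)\;\lesssim\;\frac{M^{-\gamma}(\log M)^C}{\alpha}.
> $$
> The lower bound always holds, and the upper bound holds whenever $M\ge C$. In particular, $\Delta_{\rm gr}(d,1)=d^{-\gamma+o(1)}$. If $\gamma=\infty$, the upper bound holds with every finite exponent, with constants depending on that exponent.

The proof is in Appendix A.2.

**Proof idea.** For the upper bound, each token first grows to the required length and then waits for a delimiter. Each of about $e^{h\alpha}$ stems receives about $M$ entries for this wait. For the lower bound, small loss forces almost every boundary onto one delimiter. A Kraft-type inequality then shows that a finite vocabulary must be exited along free words with substantial probability.

**Implication for compression-driven tokenizers.** The LZW tokenizer starts from the single letters. It repeatedly removes from a training sequence the shortest prefix that is not yet a token, and adds that prefix to the vocabulary. We train it on the source and stop at $d$ tokens.

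> **Corollary 3.2.** Suppose $\gamma<\infty$ and $d\ge C$. Every greedy tokenizer that maximizes mean token length under the budget $d$ has $\Delta\asymp1/\log d$. The same holds for LZW, with probability at least $0.99$ over its training sequence.

The proof is in Appendix A.3. Thus the rate of Rajaraman et al. is tight for LZW. Yet by Theorem 3.1, giving up any fixed fraction of the best token length yields a polynomial rate.

## 4 Can a Better Encoder Beat the Power Law?

Practical encoders need not be greedy in our sense. BPE applies merges throughout the string (Sennrich et al., 2016), and the encoder of Kudo (2018) optimizes or samples over segmentations. Their boundaries can depend on distant text in both directions. We now allow every such rule, and exclude algebraic coincidences in the source.

> **Definition 4.1 (Generic source).** The source is *generic* if $m\ge3$ and
> $$
> P(e\mid c)\,P(e'\mid c')\ne P(e\mid c')\,P(e'\mid c)
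> $$
> for all $c,c',e,e'\in\mathcal A^k$ such that the longest common suffix of $c,c'$ and the longest common prefix of $e,e'$ have total length less than $k$.

For $k=1$, this says that no $2\times2$ minor of the transition matrix vanishes. For every $k$ and $m\ge3$, Lebesgue-almost every source is generic. Its exponent $\gamma$ is then finite and attained by a marker (Lemma A.4).

**From encoders to stationary parses.** Only the long-run token statistics of an encoder matter. A *stationary parse* is a stationary process $\{Z_i\}_{i\in\mathbb Z}$ on $\mathcal Z$, with $\alpha=\mathbb E|Z_1|$, whose concatenated text satisfies

$$
\mathbb E\,\#\{\text{occurrences of }v\text{ that start inside }Z_1\}=\alpha P(v) \tag{2}
$$

for every nonempty word $v$. Its excess loss is $\Delta=H(Z_1)/\alpha-h$. Limits of an encoder's token statistics are stationary parses, so lower bounds for parses apply to all tokenizers (Lemma A.5).

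For $0\le j\le k$, let $u_j$ be the most likely word formed by the $j$ letters just before a boundary, and let $v_j$ be the most likely word formed by the $j$ letters just after it. Define

$$
x_j:=\Pr(\cdots Z_{-1}Z_0\text{ does not end with }u_j),\qquad y_j:=\Pr(Z_1Z_2\cdots\text{ does not start with }v_j).
$$

Both sequences are nondecreasing, and $x_0=y_0=0$.

> **Theorem 4.1 (Small loss forces a marker).** For every stationary parse of a generic source,
> $$
> x_j\,y_{k+1-j}\le\xi:=C\,\alpha\Delta\log^2(2\alpha),\qquad 1\le j\le k .
> $$
> Consequently, for some $0\le j\le k$, a boundary is preceded by $u_j$ and followed by $v_{k-j}$ with probability at least $1-2\sqrt\xi$.

The proof is in Appendix A.5.

**Interpretation.** We always have $\alpha\lesssim\log d$. An excess loss of $o\big(1/(\log d\,(\log\log d)^2)\big)$ therefore requires almost all boundaries to sit at one position of one marker. For a first-order source, almost all tokens must end with the same letter, or almost all must begin with the same letter. Splitting at whitespace imposes this kind of structure.

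Theorem 4.1 controls only products. An encoder might hope to use rare exceptions on the left and rare exceptions on the right, and pay only when they coincide. The next result shows that this cannot improve the exponent.

> **Theorem 4.2 (Vocabulary scaling law).** For a generic source and all $d\ge C$,
> $$
> d^{-\gamma}(\log d)^{-2\gamma-8}\;\le\;\Delta^*(d)\;\le\;d^{-\gamma}(\log d)^{C}.
> $$
> The upper bound is attained by a greedy tokenizer.

The proof is in Appendix A.6.

**Proof idea.** We build a family of about $d\log^2d$ words that avoid the encoder's preferred boundary patterns. At each position in such a word, a cut needs either a left exception that is too rare for the prefix or a right exception that is too rare for the suffix. Most occurrences therefore lie inside a single token. A vocabulary of size $d$ cannot cover that many words.

**Learning the vocabulary.** The upper bound does not require knowing the transition probabilities. Appendix B attains it from a training sequence of length polylogarithmic in $d$.

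## 5 Open Questions and Limitations

Our results are asymptotic for a fixed source. When every marker is rare, $\gamma$ is small, and the power law may overtake $1/\log d$ only at very large vocabularies. The results concern unigram predictors and make no claim about the loss of a trained Transformer.

The tradeoff with token length is proved only for greedy tokenizers. Theorems 4.1 and 4.2 apply to BPE, but do not determine its actual rate. The exact logarithmic factors, arbitrary encoders on non-generic sources, and hidden Markov sources also remain open.

## 6 Conclusion

On a generic Markov source, a unigram model can reach excess loss $\varepsilon$ with $\varepsilon^{-1/\gamma+o(1)}$ tokens, and no tokenizer needs fewer. The optimum comes from cutting at a marker. A greedy tokenizer that spends its whole vocabulary on compression needs exponentially many tokens for the same loss.

## Appendix A: Proof of Theorems

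### A.1 Preliminary Lemmas

**Lemma A.1 (Free words).** Let $D$ be a delimiter and $0<s<1$.

(a) If $s\le s_D$, there is a context $c_D$ such that every complete code $\mathcal C$ satisfies
$$
\sum_{v\in\mathcal C\text{ free from }c_D}P(v\mid c_D)^s\ge1 .
$$

(b) If $s\ge s_D$ and $0<\theta<1$, then from any context $c$ there are at most $C\theta^{-s}(1+\log(1/\theta))^{m^k}$ free words with $P(v\mid c)>\theta$. Here $C$ may depend on $s$.

*Proof.* Write $A=A_D(s)$.

(a) By continuity $\rho(A_D(s_D))=1$, so $\rho(A)\ge1$. Perron–Frobenius gives a vector $g\ge0$ with $Ag\ge g$ and $\max g=1$. Choose $c_D$ with $g(c_D)=1$. For free $v$, let $\phi(v)$ be $P(v\mid c_D)^s$ times the value of $g$ at the last $k$ letters of $c_Dv$. Put $\phi(v)=0$ for other words. Then $\phi(v)\le\sum_a\phi(va)$. Expanding from the empty word gives $\sum_{v\in\mathcal C}\phi(v)\ge1$, which proves (a) since $g\le1$.

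(b) Since $\rho(A)\le1$, the row sums of $A^n$ are at most $C(n+1)^{m^k-1}$. The sum of row $c$ equals $\sum P(v\mid c)^s$ over free words of length $n$. Each counted word contributes more than $\theta^s$, and has length at most $C\log(1/\theta)$ by (1). Sum over these lengths. ∎

For $0<\theta<1$, a *$\theta$-stem* is a word $u$ with $P(u)\le\theta$ whose proper prefixes all have probability above $\theta$. The stems form a complete code.

**Lemma A.2 (Stems).** The $\theta$-stems and their prefixes number at most $2/(\delta\theta)$. Under any $\mu_{c,S}$, the length $\tau$ of the initial stem satisfies $\mathbb E\tau\ge h^{-1}\log(1/\theta)-C$.

*Proof.* Each stem has probability above $\delta\theta$, and a full $m$-ary tree has fewer internal nodes than leaves. This gives the count.

The Poisson equation for the finite irreducible context chain gives a function $f$ such that
$$
-\log P(Y_1^j\mid c)-jh+f(Y_{j-k+1}^j),\qquad j\ge1,
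$$
is a martingale. The stopping time $\tau$ is bounded. Optional stopping and (1) give $h\,\mathbb E\tau\ge\mathbb E[-\log P(Y_1^\tau)]-C\ge\log(1/\theta)-C$. ∎

Now run a greedy tokenizer on $Y_1^\infty$, producing $Z_1,Z_2,\dots$. Let $S(t)=\{a:ta\notin\mathcal Z\}$. Let $c_i$ be the context at the end of $Z_i$, and put $\sigma_i=(c_i,S(Z_i))$, with $\sigma_0=(Y_{1-k}^0,\mathcal A)$.

The first $i$ tokens reveal their own text and the fact that the next letter lies in $S(Z_i)$. They reveal nothing else. So the remaining text has law $\mu_{\sigma_i}$, and $\{\sigma_i\}$ is a Markov chain.

**Lemma A.3 (Cost of a boundary).** This chain has a unique stationary law. In its stationary version, with $\alpha=\mathbb E|Z_1|$,
$$
\mathbb E[-\log P(Z_1\mid c_0)]=H(Z_1\mid\sigma_0)=\alpha h,\qquad \alpha\Delta=I(\sigma_0;Z_1). \tag{3}
$$
Moreover, the expected number of positions of $Z_1$ after which the context equals $c$ is $\alpha P(c)$.

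*Proof.* From any state, the parser can emit some leaf of the vocabulary tree, and then any fixed leaf $k$ times. Hence one state is reachable from all states, which gives uniqueness.

Apply the ergodic theorem to this chain and to the source, and compare averages per token with averages per letter. This gives $\mathbb E[-\log P(Z_1\mid c_0)]=\alpha h$ and the last assertion. It also shows that a positive $Q$ has loss $\mathbb E[-\log Q(Z_1)]/\alpha$. Thus $\Delta=H(Z_1)/\alpha-h$.

As in Fesharaki et al. (2026), a token $t$ whose first letter is in $S$ has probability
$$
\Pr\big(Z_1=t\mid\sigma_0=(c,S)\big)=P(t\mid c)\,\frac{P(S(t)\mid ct)}{P(S\mid c)} .
$$
The numerator and denominator of the fraction are the same function of $\sigma_1$ and $\sigma_0$. Their expected logarithms cancel by stationarity. Hence $H(Z_1\mid\sigma_0)=\alpha h$, and (3) follows. ∎

### A.2 Proof of Theorem 3.1

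**Upper bound.** Choose $D=K\times S$ with $s_D=s_*$, and put $s=s_*$. If $s_*=0$, take any $s\in(0,1)$ instead.

Let $\theta_1=e^{-h\alpha}/C_1$, with $C_1$ large. Then every $\theta_1$-stem has at least $k$ letters, and Lemma A.2 makes the mean stem length at least $\alpha$. Let $\theta_2<1$ be chosen below. Given a stem $u$, call a word $v$ *open* if it is free after $u$ and $P(v\mid u)>\theta_2$. The empty word is open. The vocabulary consists of:

- all nonempty prefixes of stems;
- all words $uva$, where $u$ is a stem, $v$ is open, $a$ is a letter, and $va$ is free after $u$.

This vocabulary is prefix-closed. Every emitted token begins with a full stem, so the mean token length is at least $\alpha$.

Let $N$ be the largest number of open words for one stem. The vocabulary has size $\lesssim e^{h\alpha}N$. Set
$$
\theta_2=\big(C_2(\log M)^{m^k}/M\big)^{1/s}.
$$
Lemma A.1(b) gives $N\lesssim M/C_2$. So for a large constant $C_2$ and all $M\ge C$, there are at most $d$ tokens.

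Suppose that an emitted token is $uv$ with $v$ open. Then $S(uv)$ is exactly the set of letters that make a non-free step. It is nonempty, so the context lies in $K$ and $S(uv)=S$. The following text therefore has the common law of the delimiter.

For each stem, there are at most $mN$ other possible endings $v$, each of conditional probability at most $\theta_2$. Hence $\mu_{\sigma_1}$ differs from the common law with probability at most
$$
\beta:=mN\theta_2\lesssim M^{1-1/s}(\log M)^C .
$$
The token $Z_1$ depends on $\sigma_0$ only through $\mu_{\sigma_0}$, which takes at most $C$ values. By stationarity and Fano's inequality,
$$
I(\sigma_0;Z_1)\le H(\mu_{\sigma_0})\lesssim M^{1-1/s}(\log M)^C .
$$
Equation (3) completes the upper bound.

**Lower bound.** Put $s=s_*$. For $\alpha'\ge\alpha\ge1$ we have $e^{\gamma h\alpha'}/\alpha'\gtrsim e^{\gamma h\alpha}/\alpha$. We may therefore let $\alpha$ be the actual mean token length.

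*Step 1: most boundaries use one delimiter.* Each of the finitely many laws $\mu_{c,S}$ is determined by its marginal $\bar\mu_{c,S}$ on the first $k$ letters. Let $\eta>0$ be the least total variation distance between distinct marginals.

Let $Q$ be the law of $Z_1$. Let $R$ be the law of the first $k$ letters of $k$ independent $Q$-tokens. The chain rule and (3) give
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_1^k\mid\sigma_0)\,\|\,Q^{\otimes k}\big)=k\alpha\Delta .
$$
By data processing and Pinsker's inequality, $2\,\mathbb E\,\mathrm{TV}(\bar\mu_{\sigma_0},R)^2\le k\alpha\Delta$.

Choose the law $\mu$ whose marginal is nearest to $R$. Every other marginal is at distance at least $\eta/2$ from $R$. Thus $\Pr(\mu_{\sigma_0}\ne\mu)\lesssim\alpha\Delta$.

Let $S$ be the support of the first letter under $\mu$, and let $K=\{c:\mu_{c,S}=\mu\}$. Then $D=K\times S$ is a delimiter. If $\mu_{\sigma_1}=\mu$, the step immediately after $Z_1$ belongs to $D$. By stationarity,
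$$
\beta:=\Pr(\text{the step immediately after }Z_1\text{ is free})\lesssim\alpha\Delta. \tag{4}
$$

*Step 2: free exits cannot be too rare.* Let $\Pi(c,u)$ be the stationary probability that $c_0=c$ and the following text starts with $u$. For nonempty $u$,
$$
\Pi(c,uv)=\Pi(c,u)P(v\mid cu),\qquad \Pi(c,u)\le P(u\mid c)/\delta .
$$
An *exit word* is a word $ta\notin\mathcal Z$ with $t\in\mathcal Z$ and $a\in\mathcal A$. Let $\mathcal B$ be the set of pairs $(c,x)$ such that $x$ is an exit word whose last step, read after $c$, is free. Then $|\mathcal B|\le m^{k+1}d$ and $\sum_{\mathcal B}\Pi=\beta$.

For $0<\theta\le1$, let $V_\theta$ be the sum of $\Pi(c,u)$ over pairs such that $u\in\mathcal Z$, the word $cu$ ends with $c_D$, and $P(u\mid c)\le\theta$. For each such pair, the continuations of $u$ to an exit word form a complete code. Lemma A.1(a) gives
$$
\Pi(c,u)^s\le\sum_{v:\,(c,uv)\in\mathcal B}\Pi(c,uv)^s .
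$$
Multiply by $\Pi(c,u)^{1-s}$ and sum over the pairs. Along the prefixes of a fixed exit word, $P(u\mid c)$ decreases geometrically. The factors $\Pi(c,u)^{1-s}$ attached to that word therefore sum to at most $C\theta^{1-s}$. Hölder's inequality now gives
$$
V_\theta\lesssim\theta^{1-s}\sum_{\mathcal B}\Pi^s\lesssim(\theta d)^{1-s}\beta^s. \tag{5}
$$

*Step 3: choosing $\theta$.* Let $B=(k+1)\delta^{-k}\log(1/\delta)$ and $\theta=\min\{1,e^{B-h\alpha}\}$. We claim that $V_\theta\ge\delta^k$. If $\theta=1$, Lemma A.3 gives $V_1=\alpha P(c_D)\ge\delta^k$.

Suppose $\theta<1$. Call a position $j\ge1$ *late* if $Y_1^j\in\mathcal Z$ and $P(Y_1^j\mid c_0)\le\theta$. The late positions form a final segment of $Z_1$. Let $J$ be their number. Then
$$
-\log P(Z_1\mid c_0)\le\log(1/\theta)+J\log(1/\delta),
$$
so (3) gives $\mathbb EJ\ge(k+1)\delta^{-k}$.

Lateness of $j$ is determined by $c_0$ and $Y_1^j$. Given these, the context after position $j+k$ is $c_D$ with probability at least $\delta^k$. For all but at most $k$ late positions $j$, the position $j+k$ is also late. Since $V_\theta$ is the expected number of late positions with context $c_D$, we get $V_\theta\ge\delta^k\mathbb EJ-k\ge1$. This proves the claim.

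By (5), $\beta\gtrsim(\theta d)^{-\gamma}\gtrsim M^{-\gamma}$. Combining this with (4) finishes the proof. ∎

### A.3 Proof of Corollary 3.2

It suffices to show that $\alpha\ge h^{-1}\log d-C$. Then $M\lesssim1$ and $\alpha\asymp\log d$, so Theorem 3.1 gives the lower bound. The upper bound follows from $\alpha\Delta\le H(\sigma_0)\le C$.

By Lemma A.2, the stems with $\theta=2/(\delta d)$ and their prefixes achieve this length. Hence so does every greedy tokenizer that maximizes the length.

For LZW, each training round starts at a stopping time. Whatever the past, the remaining text starts with $u$ with probability at least $\delta^kP(u)$. If $u$ is missing and its proper prefixes are tokens, such a round adds $u$. If training continued indefinitely, the expected number of rounds until $u$ is a token would thus be at most
$$
\sum_{j\le|u|}\frac{\delta^{-k}}{P(u_1^j)}\lesssim\frac1{P(u)} .
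$$
There are $d-m\ge d/2$ rounds, so Markov's inequality gives $\Pr(u\notin\mathcal Z)\lesssim1/(dP(u))$.

Let $X$ be the sum of $P(u)$ over nonempty words $u\notin\mathcal Z$ with $P(u)>1/d$. At most $2d/\delta$ words have $P(u)>1/d$. Hence $\mathbb EX\lesssim1$, and $X\le C$ with probability at least $0.99$.

Fix such a vocabulary, and let $\tau$ be the length of the initial $(1/d)$-stem of the text following $\sigma_0$. Then
$$
|Z_1|\ge\tau-1-\#\{1\le j<\tau:Y_1^j\notin\mathcal Z\}.
$$
The last count has expectation $\lesssim X$ under every $\mu_{c,S}$. Lemma A.2 gives $\alpha\ge h^{-1}\log d-C$. ∎

### A.4 Generic Sources and Stationary Parses

**Lemma A.4.** For $m\ge3$, almost every source is generic. For a generic source, $s_*>0$, and $s_*$ is attained by a delimiter $\{w\}\times\mathcal A$.

*Proof.* Each excluded equality is polynomial in the transition probabilities, so it suffices to violate it with one source. Write $c=\cdots au$, $c'=\cdots a'u$, $e=vb\cdots$ and $e'=vb'\cdots$, with letters $a\ne a'$ and $b\ne b'$. For a source of order $|uv|+1\le k$, the ratio of the two sides is
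$$
\frac{P(b\mid auv)\,P(b'\mid a'uv)}{P(b\mid a'uv)\,P(b'\mid auv)},
$$
because all other factors cancel. This ratio can be made different from one.

Let $K\times S$ be a delimiter of a generic source, and let $c\ne c'$ belong to $K$. The ratio $P(e\mid c)/P(e\mid c')$ is constant over all $e\in\mathcal A^k$ with first letter in $S$. Genericity forces $|S|=1$, since otherwise we could take $e,e'$ with different first letters. If $k\ge2$, taking $e,e'$ with different second letters also forces $c,c'$ to share their last $k-1$ letters.

Thus all steps of the delimiter leave one context $w$, or all enter one context $w$. Deleting row $w$ of a matrix gives the same spectral radius as deleting column $w$. Hence $s_D\ge s_{\{w\}\times\mathcal A}$. The latter is positive, because words avoiding the first letter of $w$ give $\rho(A_{\{w\}\times\mathcal A}(0))\ge m-1\ge2$. ∎

**Lemma A.5.** For every tokenizer and every $Q$, there is a stationary parse on the same vocabulary for which $H(Z_1)/\alpha$ is at most the loss of $Q$.

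*Proof.* For a finite token sequence $z$, let $\nu_n(z)$ be its expected number of occurrences in $\mathrm{enc}(Y_1^n)$, divided by $n$. Pass to a subsequence that attains the liminf of the loss and along which every $\nu_n(z)$ has a limit $\nu(z)$.

End effects are $O(1/n)$, so $\sum_t\nu(zt)=\sum_t\nu(tz)=\nu(z)$. Also $\sum_t|t|\nu(t)=1$. With $\alpha=1/\sum_t\nu(t)$, the numbers $\alpha\nu(z)$ are therefore the marginals of a stationary process with mean token length $\alpha$.

A word $v$ occurs $nP(v)+O(1)$ times in $Y_1^n$ in expectation, and each occurrence is determined by at most $|v|$ consecutive tokens. This gives (2). Finally, the loss is at least $\sum_t\nu(t)\log(1/Q(t))\ge H(Z_1)/\alpha$. ∎

**Lemma A.6.** Consider a stationary parse with at most $d$ tokens. For a token sequence $z$, let $P(z)$ be the source probability of its text.

(a) $\Pr(Z_1^N=z)\le\alpha P(z)$. The text after a boundary starts with a given word $v$ with probability at most $\alpha P(v)$. The same bound holds for the text before a boundary ending with $v$.

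(b) $\big|\mathbb E[-\log P(Z_1^N)]-N\alpha h\big|\le C$, and $\alpha\lesssim\log d$.

(c) Split $Z_1^N$ into consecutive blocks of prescribed sizes. The KL divergence from its law to the product of the block marginals is at most $N\alpha\Delta$.

*Proof.* (a) Each event exhibits an occurrence counted in (2). By stationarity, the expected count per token is unchanged if occurrences are charged to the token in which they end.

(b) Sum $-\log P(a\mid c)$ over the occurrences of words $ca\in\mathcal A^{k+1}$ that start inside $Z_1^N$. This sum differs from $-\log P(Z_1^N)$ by at most $C$. By (2), its expectation is $N\alpha h$. Together with (a), this gives
$$
H(Z_1^N)\ge N\alpha h-C-\log\alpha .
$$
Taking $N=1$ shows that $\alpha\lesssim\log d$.

(c) The ratio $H(Z_1^N)/N$ is nonincreasing in $N$, so the last display implies $H(Z_1^N)\ge N\alpha h$. The divergence is the sum of the block entropies minus $H(Z_1^N)$. This is at most $NH(Z_1)-N\alpha h$. ∎

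### A.5 Proof of Theorem 4.1

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Let $F_1,\dots,F_n$ be independent real random variables, and let $b,q>0$. Suppose that each $F_i$ lies in any given interval of length $b$ with probability at most $1-q$. Then their sum lies in any such interval with probability at most $C_0/\sqrt{nq}$, where $C_0$ is absolute.

Fix $j$ and put $q=x_jy_{k+1-j}$. We may assume $q>0$. Let $n\ge1$ satisfy $32kn\,\alpha\Delta\le1$, and set $N=(3n+1)k$. Then $N\alpha\Delta\le1/8$. With $Q$ the law of $Z_1$, define
$$
F=\log P(Z_1^N)-\sum_{i=1}^N\log Q(Z_i).
$$

*Step 1: $F$ is concentrated.* Lemma A.6(b) gives $\mathbb EF\le N\alpha\Delta+C\le C$. Lemma A.6(a) gives $\mathbb Ee^{-F}\le\alpha$. By Jensen's inequality, the negative part satisfies $\mathbb EF^-\le\log(1+\alpha)$. So $\mathbb E|F|\lesssim\log(2\alpha)$, and $|F|\le C\log(2\alpha)$ with probability at least $3/4$.

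Split the tokens into blocks of $k$ tokens,
$$
G_0,\ B_1,B_1',G_1,\ \dots,\ B_n,B_n',G_n .
$$
Let $\widetilde\Pr$ make these blocks independent while keeping their marginals. By Lemma A.6(c) and Pinsker's inequality, this changes probabilities by at most $1/4$. Therefore
$$
\widetilde\Pr\big(|F|\le C\log(2\alpha)\big)\ge\tfrac12. \tag{6}
$$

*Step 2: varied boundaries spread $F$ out.* Work under $\widetilde\Pr$ and condition on all the $G_i$. Each block $B$ has at least $k$ letters. Write $c(B)$ for its last $k$ letters and $e(B)$ for its first $k$ letters. By the Markov property, $F$ is a constant plus a sum of independent terms
$$
F_i=f_i(B_i)+g_i(B_i')+\log P\big(e(B_i')\mid c(B_i)\big),
$$
for some functions $f_i,g_i$.

Take two independent copies of $B_i$ and two of $B_i'$, and evaluate $F_i$ on the four pairs. In the alternating sum of these values, $f_i$ and $g_i$ cancel.

Two independent samples from a distribution agree with probability at most its largest atom. So with probability at least $q$, the two left blocks differ within their last $j$ letters and the two right blocks differ within their first $k+1-j$ letters. On this event, genericity makes the alternating sum at least $\eta$ in absolute value, where $\eta>0$ depends only on the source. The four values then cannot all lie in one interval of length $\eta/4$.

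Each of the four values has the law of $F_i$. By a union bound, $F_i$ misses any given interval of that length with probability at least $q/4$.

Cover the interval in (6) by $C\log(2\alpha)$ intervals of length $\eta/4$. Apply the Kolmogorov–Rogozin inequality and average over the $G_i$. This yields
$$
nq\lesssim\log^2(2\alpha).
$$
Take $n=\lfloor1/(32k\alpha\Delta)\rfloor$ to obtain $q\le\xi$. If this integer is zero, the bound follows from $q\le1$. If $\Delta=0$, let $n\to\infty$.

For the last assertion, take the largest $j$ with $x_j\le\sqrt\xi$. Either $j=k$ and $y_0=0$, or $y_{k-j}\le\xi/x_{j+1}\le\sqrt\xi$. A union bound finishes the proof. ∎

### A.6 Proof of Theorem 4.2

The upper bound is Theorem 3.1 with $\alpha=1$. For the lower bound, it suffices by Lemma A.5 to consider stationary parses. Put $s=s_*$ and
$$
\varepsilon=(d\log^2d)^{-\gamma},\qquad \Lambda=\log^3d,\qquad p=\varepsilon^{1/(1-s)}=\frac{\varepsilon}{d\log^2d}.
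$$
Suppose, for a contradiction, that $\Delta\le\varepsilon/\log^8d$. Since $\alpha\lesssim\log d$, Theorem 4.1 gives, for large $d$,
$$
x_jy_{k+1-j}\le\varepsilon/\Lambda^2,\qquad1\le j\le k. \tag{7}
$$

*Step 1: thresholds.* Set $\varepsilon_0=\varepsilon$, $\varepsilon_{k+1}=1$, and
$$
\varepsilon_j=\min\{1,\max\{\varepsilon,\Lambda x_j\}\},\qquad 1\le j\le k.
$$
This sequence is nondecreasing. Call $j\in\{0,\dots,k\}$ *active* if $\varepsilon_j<\varepsilon_{j+1}$. Every active $j$ satisfies
$$
x_j\le\frac{\varepsilon_j}{\Lambda},\qquad y_{k-j}\le\frac{\varepsilon}{\Lambda\,\varepsilon_{j+1}}. \tag{8}
$$
The first bound holds because $\varepsilon_j<1$. The second is trivial for $j=k$. For $j<k$, we have $\varepsilon_{j+1}>\varepsilon$, hence $x_{j+1}\ge\varepsilon_{j+1}/\Lambda$, and (7) applies.

*Step 2: a family of hard words.* For active $j$, let $w_j=u_jv_{k-j}$ and $\theta_j=(\varepsilon_j/\varepsilon_{j+1})^{1/(1-s)}<1$. Let $D$ be the delimiter formed by the steps that enter $w_j$. Its free words do not contain $w_j$.

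Apply Lemma A.1(a) to the complete code obtained by stopping when $P(\cdot\mid c_D)$ first falls to $\theta_j$ or below. This code has at least $\theta_j^{-s}$ free words. Choose a set $U_j$ of exactly $\lceil\theta_j^{-s}\rceil$ of them. It is prefix-free, each of its words has probability $\asymp\theta_j$, and
$$
\sum_{r\in U_j}P(r)\asymp\varepsilon_j/\varepsilon_{j+1}.
$$

We concatenate one word from each $U_j$, in decreasing order of active $j$, with fixed padding. Since $m\ge3$, we can choose a letter $z_j$ that is neither the first nor the last letter of $w_j$. At each junction between consecutive active indices, and at the two ends, we can choose a letter $b$ such that $b^k$ differs from the adjacent markers. *Piece $j$* is
$$
b^k\,z_j^k\,r\,z_j^k\,b'^k,\qquad r\in U_j,
$$
where $b$ and $b'$ are the letters of its left and right junctions.

The concatenation of the pieces is the *core*. Extend the core by $k$ further copies of the end letter on each side. Let $\mathcal W$ be the resulting family of words.

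Piece $j$, together with the $k$ letters on either side, contains no copy of $w_j$. Indeed, a window of length $k$ lies inside $r$, lies inside a run of a junction letter, or begins or ends with $z_j$. So at every cut in piece $j$, including its two ends, either the left side does not end with $u_j$ or the right side does not start with $v_{k-j}$.

The family $\mathcal W$ is prefix-free. By (1), each of its words and each core has probability $\asymp\prod_j\theta_j=p$. The total probability of $\mathcal W$ is $\asymp\varepsilon$, and its words have length at most an integer $\ell\asymp\log d$. By (2),
$$
\text{the expected number of occurrences of }\mathcal W\text{ per token is }\gtrsim\alpha\varepsilon. \tag{9}
$$
We now bound this number from above. By stationarity, we may charge each occurrence to any token or boundary that it meets.

*Step 3: few cores lie inside one token.* If a token $t$ contains a core, then $P(t)\le\min\{Cp,(1-\delta)^{|t|}\}$. Consequently $|t|P(t)\lesssim p\log(1/p)$. Such a token has probability at most $\alpha P(t)$ and is charged at most $|t|$ occurrences. Summing over the vocabulary bounds their expected number by
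$$
C\alpha\,d\,p\log(1/p)\lesssim\frac{\alpha\varepsilon}{\log d}. \tag{10}
$$

*Step 4: few cores are cut.* Let $X$ count occurrences whose core straddles the boundary between $Z_0$ and $Z_1$. Then $0\le X\le\ell$, and $X$ depends only on $Z_{1-\ell}^{\ell}$. Let $\widetilde{\mathbb E}$ make the two halves of this token sequence independent while keeping their marginals.

For a function $f$ with values in $[0,1]$, the variational inequality for KL divergence gives
$$
\mathbb Ef\le\mathrm{KL}+\log\widetilde{\mathbb E}e^f\le\mathrm{KL}+2\,\widetilde{\mathbb E}f .
$$
Apply this to $f=X/\ell$. By Lemma A.6(c),
$$
\mathbb EX\le2\ell^2\alpha\Delta+2\,\widetilde{\mathbb E}X. \tag{11}
$$

Let $L(W')$ be the probability that the text before the boundary ends with $W'$. Let $R(W'')$ be the probability that the text after it starts with $W''$. Then
$$
\widetilde{\mathbb E}X=\sum L(W')R(W''),
$$
where the sum runs over splittings $W'W''\in\mathcal W$ inside the core. Fix an active $j$ and consider the splittings in piece $j$. By Step 2, each is of at least one of the following two kinds.

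First, suppose that $W'$ does not end with $u_j$. The left parts of this kind with any one length have total $L$-mass at most $x_j$. So all of them together have mass at most $\ell x_j$. Each right part consists of a word of length at most $\ell$, followed by the later pieces and the final padding. The masses of the later pieces multiply to $\asymp\varepsilon/\varepsilon_j$. By (1) and Lemma A.6(a), the right parts have total $R$-mass $\lesssim\alpha\ell\varepsilon/\varepsilon_j$. By (8), these splittings contribute $\lesssim\alpha\ell^2\varepsilon/\Lambda$.

Second, suppose that $W''$ does not start with $v_{k-j}$. The right parts of this kind have total $R$-mass at most $\ell y_{k-j}$. The masses of the earlier pieces multiply to $\asymp\varepsilon_{j+1}$, so the left parts have total $L$-mass $\lesssim\alpha\ell\varepsilon_{j+1}$. By (8), these splittings also contribute $\lesssim\alpha\ell^2\varepsilon/\Lambda$.

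There are at most $k+1$ pieces, so (11) gives $\mathbb EX\lesssim\alpha\varepsilon/\log d$. Every core either lies inside one token or straddles a boundary. Together with (10), this contradicts (9) for large $d$. Hence
$$
\Delta>\frac{\varepsilon}{\log^8d}=d^{-\gamma}(\log d)^{-2\gamma-8}. \qquad∎
$$

## Appendix B: Learning the Vocabulary

**Proposition B.1.** Suppose the source is generic and $k$ is known. From $\lceil\log^5d\rceil$ source letters, one can choose a greedy tokenizer with at most $d$ tokens such that $\Delta\le d^{-\gamma}(\log d)^C$ with probability tending to one as $d\to\infty$.

*Proof.* Consider pairs $(\mathcal Z,w)$ with $w\in\mathcal A^k$, where $\mathcal Z$ is a prefix-closed vocabulary that contains $\mathcal A^k$, has at most $d$ tokens, and has depth at most $\log^2d$. Require also that every node has either all $m$ children or none. Let $\beta(\mathcal Z,w)$ be the maximum, over initial contexts, of the probability that the first token does not end with $w$.

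As in Appendix A.2, equation (3) and Fano's inequality give $\Delta\lesssim\beta\log(2/\beta)$. By Lemma A.4, the construction of Appendix A.2 may use a delimiter $\{w\}\times\mathcal A$. With $\alpha=1$, it has depth $O(\log d)$ and supplies a pair with $\beta\le d^{-\gamma}(\log d)^C$.

Choose the pair that minimizes $\beta$ under the empirical transition probabilities. By the central limit theorem for finite Markov chains, these probabilities have relative error at most $1/\log^2d$ with probability tending to one. On that event, the conditional probability of every word of length at most $\log^2d$ is estimated within a constant factor. The same is then true of $\beta$ for every pair, so the chosen pair is within a constant factor of the best. ∎
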